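\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\one{\mathbf{1}}

\title{The Number of Base Learners Needed for Optimal Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bw21} showed that Follow-the-Leading-History (FLH) attains the optimal dynamic regret
$\tilde O(n^{1/3}C_n^{2/3}\vee 1)$ for exp-concave losses without knowing the path length $C_n$.
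FLH can be pruned so that $O(\log n)$ base learners are alive at a time. We determine how much
further it can be pruned. For squared loss in dimension $2k+2$, every deterministic rule that keeps
$k$ running averages alive misses the optimal rate, for some $C_n$, by a factor
$\tilde\Omega(n^{1/(3k+1)})$. The rule may inspect the data and the aggregation weights may be
arbitrary. Hence $\Omega(\log n/\log\log n)$ base learners are necessary, and this many suffice.
If the pruning schedule is fixed in advance, the factor becomes $n^{2/(3k+2)}$. In that case even a
learner that knows $C_n$ suffers regret $C_n(n/C_n)^{1/(3-2^{1-k})}$, whose exponents
$\frac12,\frac25,\frac4{11},\ldots$ reach $\frac13$ only in the limit. In contrast, when $C_n$ is
known, a \emph{single} running average with data-driven restarts attains the optimal rate against
adversarial labels. All of these rates are tight up to logarithmic factors.
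\end{abstract}

\section{Introduction}\label{sec:intro}

We study an $n$ round game between a learner and an adversary. In round $t\in[n]$ the learner
predicts $x_t\in\R^d$ and then observes a loss $f_t$. Its \emph{dynamic regret} \citep{z03} against
comparators $w_1,\ldots,w_n\in\cW$ is $\sum_t f_t(x_t)-f_t(w_t)$. We write $R_n(C_n)$ for the
supremum of this quantity over all admissible losses and all comparators with
\[
TV(w_{1:n}):=\sum_{t=2}^n\|w_t-w_{t-1}\|_1\le C_n .
\]
\citet{bw21} proved that for smooth exp-concave losses an improper learner can attain
\[
R_n^*(C_n):=n^{1/3}C_n^{2/3}\vee 1
\]
for all $C_n$ at once, up to powers of $d$ and $\log n$, and that this rate is optimal.

Their learner is the FLH algorithm of \citet{hs07}. It starts a new copy of a base learner in every
round and predicts a weighted average of the copies. Each live copy has to be stored and updated,
so in practice most copies are discarded. The standard pruning keeps $O(\log n)$ of them and
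preserves the rate. It is natural to hope for fewer. For convex losses, one gradient descent learner
is optimal when $C_n$ is known. For squared loss with independent noise, restarting a running
average at detected change points is optimal even when $C_n$ is unknown \citep{bw19}. We ask how
many base learners the adversarial guarantee of \citet{bw21} needs.

Our lower bounds already hold for online Total Variation (TV) denoising. Unless stated otherwise,
$f_t(x)=\|y_t-x\|^2$, the norm is Euclidean, and both $y_t$ and $w_t$ lie in the unit ball. The base
learner is Follow The Leader (FTL), which for this loss coincides with Online Gradient Descent with
the usual strongly convex step sizes. The copy started in round $s$ predicts
\[
z_s^s=0,\qquad z_t^s=\frac1{t-s}\sum_{u=s}^{t-1}y_u\quad(t>s).
\]

\begin{definition}[$k$-ensemble]
A $k$-ensemble is a deterministic learner that maintains nonempty sets $A_t$ of start times with
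$|A_t|\le k$ and $A_t\subseteq A_{t-1}\cup\{t\}$, where $A_0=\emptyset$. It predicts a convex
combination of $\{z_t^s:s\in A_t\}$. The set $A_t$ and the weights may be arbitrary functions of
$n$ and $y_{1:t-1}$. We call the ensemble \emph{scheduled} if $A_t$ does not depend on the labels,
and \emph{data-driven} in general.
\end{definition}

This covers FLH under every deterministic pruning rule and every choice of meta-algorithm. The
computation spent on choosing $A_t$ and the weights is unrestricted. We measure how well a single
learner handles all path lengths by its \emph{price of adaptivity}
\[
\sup_{0\le C_n\le n}R_n(C_n)/R_n^*(C_n).
\]
Throughout, $K:=k+1$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$, and
we take $k\le\log n$ when using them. Table~\ref{tab} collects the rates. Our contributions are the
following.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
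\toprule
Pruning & Best regret for known $C_n\in[1,n]$ & Best price of adaptivity\\
\midrule
Data-driven & $n^{1/3}C_n^{2/3}$, already for $k=1$ & $n^{1/(3k+1)}$\\[2pt]
Scheduled & $C_n\,(n/C_n)^{1/(3-2^{1-k})}$ & $n^{2/(3k+2)}$\\
\bottomrule
\end{tabular}
\caption{\emph{Optimal performance of $k$-ensembles, up to powers of $\log n$. The upper bounds hold
in every dimension. The lower bounds use $d\ge2K$ in the first row and $d\ge16K^2$ in the second.
For $k=O(\log\log n)$, the second row also holds when $d=1$.}}\label{tab}
\end{table}

\begin{itemize}
\item We characterize, up to logarithmic factors, the regret curves $C_n\mapsto R_n(C_n)$ that
$k$-ensembles can achieve (Section~\ref{sec:data}). It follows that $\Theta(\log n/\log\log n)$ base
learners are necessary and sufficient for the guarantee of \citet{bw21}. The standard pruning can
therefore be improved by a factor $\log\log n$ and no more.
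\item We find the exact exponents for scheduled ensembles (Section~\ref{sec:sched}). The lower bound
holds for any $k$ linear base learners, which extends the classical $\sqrt n$ barrier for one linear
smoother to every $k$. The matching upper bound holds for smooth exp-concave losses.
\item We give a restart rule under which one running average attains the optimal rate for known
$C_n$, in $O(d)$ time and memory per round. A scheduled ensemble needs about $\log_2\log n$ base
learners to do the same at $C_n=1$.
\end{itemize}

\section{Related Work}

The rate of \citet{bw21} improved on the $\sqrt{nC_n}$ bound of \citet{yl20}. Later work made the
learner proper and sharpened the dependence on the dimension \citep{bw22,zzs25,wzz26,li26}.
\citet{wang26} derive the rate from switching regret by replacing the comparator with an unbiased
random sequence that rarely switches. We use that idea in Theorem~\ref{thm:sched-ub}, where the
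switches must also respect a prescribed hierarchy of intervals. \citet{wzz26} show that on some
domains optimal interval regret does not imply optimal dynamic regret. Their obstruction comes from
the shape of the domain, and it is absent from the denoising problem studied here.

Pruning schemes with logarithmically many or more base learners appear in
\citet{hs07,gll12,dgs15,zhang18}. The closest work to ours is \citet{lh22}, who obtain dynamic regret
$\tilde O(n^{1/3+\epsilon}C_n^{2/3}/\epsilon)$ with $O(\epsilon^{-1}\log\log n)$ scheduled base
learners. They also prove limits for the recursion used in their analysis, but these are not lower
bounds on regret. By Corollary~\ref{cor:sched}, a price of $\tilde O(n^\epsilon)$ is attained with
$\lceil2/(3\epsilon)\rceil$ scheduled base learners, and for fixed $\epsilon$ this count is optimal
to within one.

The suboptimality of one linear smoother over TV classes goes back to \citet{dj98}, and
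\citet{bw19} proved the online version. We are not aware of an earlier lower bound on dynamic regret
in terms of the number of live base learners. Our first construction keeps each label orthogonal to
certain sums of past labels, a device used for static regret by \citet{abrt08}. Our restart rule is
a cumulative sum test in the tradition of \citet{page54}. Exponents of a form similar to
$1/(3-2^{1-k})$ arise in batched bandits \citep{prcs16}.

\section{Performance limits for data-driven pruning}\label{sec:data}

Proofs that are omitted from this section are in Appendix~\ref{app:data}. The main result says that
among any $k+1$ ranges of time scales, a $k$-ensemble must neglect one.

\begin{theorem}[Lower bound]\label{thm:data-lb}
Let $d\ge2K$ and let $1=L_0\le L_1\le\cdots\le L_k$ be real numbers. For every $k$-ensemble, either
$R_n(0)\ge n/(4K^4L_k)$, or there is an index $j\in\{0,\ldots,k-1\}$ such that
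\[
R_n(C_n)\ge\frac1{4K^4}\min\Big\{\frac n{L_j},\ C_n\sqrt{L_{j+1}}\Big\}
\qquad\text{for all }C_n\ge0 .
\]
This remains true if the aggregation weights are arbitrary real numbers chosen after seeing $y_t$.
\end{theorem}

The matching learner is built from the following $1$-ensemble. Put $\rho:=4(1+\log n)$.

\begin{center}
\fbox{\begin{minipage}{14cm}
\texttt{restartedFTL}: input -- an integer $L\in[n]$. Set $\lambda=\sqrt{\rho L}$.
\begin{enumerate}\itemsep0em
\item Cut $[n]$ into epochs of $L$ rounds, the last possibly shorter. Start a new segment at the
beginning of every epoch.
\item Let $s$ be the first round of the current segment. Let $m$ be the average of the labels of the
current epoch before round $s$, or $0$ if there are none.
\item In round $t$ predict $z_t^s$. If $\|\sum_{u=s}^t(y_u-m)\|\ge\lambda$, start a new segment in
round $t+1$.
\end{enumerate}
\end{minipage}}
\end{center}

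\begin{theorem}[Upper bound]\label{thm:data-ub}
In every dimension and for every $C_n\ge0$, \texttt{restartedFTL} satisfies
\[
R_n(C_n)\le\rho\,(3+\log_2L)\lceil n/L\rceil+10\sqrt{\rho L}\;C_n .
\]
In particular, $L=\lceil\min\{n,(n/C_n)^{2/3}\}\rceil$ gives $R_n(C_n)=\tilde O(R_n^*(C_n))$ for
$C_n\le n$.
\end{theorem}

Run $k$ such learners, with epoch lengths $\min\{L_j,n\}$ for $j\in[k]$, and combine them by
exponential weights. The loss is $\frac18$-exp-concave on the unit ball, so aggregation costs at most
$8\log k$. The regret is also trivially at most $4n$. With $L_0=1$, we obtain a $k$-ensemble with
\begin{equation}\label{eq:mix}
R_n(C_n)=\tilde O\Big(1+\min_{0\le j\le k}\Big\{\frac n{L_j}+C_n\sqrt{L_j}\Big\}\Big).
\end{equation}
No other pruning rule gives an essentially better curve.

\begin{corollary}[Achievable regret curves]\label{cor:curve}
Let $d\ge2K$. For every $k$-ensemble there are integers $1=L_0\le\cdots\le L_k$ such that
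\[
R_n(C_n)\ge1\vee\frac1{12K^4}\min_{0\le j\le k}\Big\{\frac n{L_j}+C_n\sqrt{L_j}\Big\}
\qquad\text{for all }0<C_n\le n .
\]
\end{corollary}

\begin{corollary}[Price of adaptivity]\label{cor:price}
Let $d\ge2K$. Every $k$-ensemble has price of adaptivity at least $n^{1/(3k+1)}/(4K^4)$, and some
$k$-ensemble has price $\tilde O(n^{1/(3k+1)})$. Consequently, when $d\ge2\log n+2$, a
polylogarithmic price is attainable if and only if $k=\Omega(\log n/\log\log n)$.
\end{corollary}

\begin{remark}[Stochastic versus adversarial labels]
Under independent noise, the restarting forecaster of \citet{bw19} adapts to $C_n$ with a bounded
number of running averages. By Corollary~\ref{cor:price}, no deterministic rule of that kind adapts
against adversarial vector labels, whichever change detector it uses. The two problems have the same
minimax rate, but they need different numbers of base learners.
\end{remark}

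\subsection{Proof strategy for Theorem~\ref{thm:data-lb}}

The live start times cut the past into at most $k$ blocks, and the prediction lies in the span of the
label sums over these blocks. There are $k+1$ bands of lengths $[L_j,L_{j+1})$, where
$L_{k+1}:=\infty$. So in each round some band $j$ contains no block length. In that round the
adversary advances a square wave in coordinate $j$, with amplitude about $L_j^{-1/2}$ and half period
about $\sqrt{L_jL_{j+1}}$. A block shorter than $L_j$ collects too little of this wave to see it. In
a block of length at least $L_{j+1}$ the wave cancels.

There are two difficulties. First, the learner can merge blocks, and so move a block into a band in
which the adversary has already played. Lemma~\ref{lem:hidden} shows that this recovers little of the
wave. Second, a wave that is only weakly visible still gives the learner a small gain, and a small
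gain at a fine scale can exceed the entire regret at a coarse scale. We therefore choose the
remaining coordinates so that each label is \emph{exactly} orthogonal to all block sums
(Lemma~\ref{lem:orth}). The learner then never beats the prediction $0$, while a comparator profits
from the wave that was played most often.

\subsection{Regret Analysis}

Let $s_1<\cdots<s_m$ be the elements of $A_t\setminus\{t\}$ and put $s_{m+1}=t$. The \emph{blocks} of
round $t$ are $\cB_t:=\{[s_i,s_{i+1}-1]:i\le m\}$, so $|\cB_t|\le k$. With $Y_I:=\sum_{u\in I}y_u$,
the prediction $x_t$ lies in the span of $\{Y_I:I\in\cB_t\}$.

\begin{lemma}[blocks only merge]\label{lem:merge}
If $I\in\cB_t$ and $u\le t$, then $I\cap[1,u-1]$ is a union of blocks of $\cB_u$.
\end{lemma}
\begin{proof}
Let $I=[a,b]$. The claim is trivial if $u\le a$. Otherwise, note that $A_t\cap[u]\subseteq A_u$. Since
$a\in A_t$ and $b+1\in A_t\cup\{t\}$, we get $a\in A_u$ and $\min\{b+1,u\}\in A_u\cup\{u\}$.
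\end{proof}

\noindent\textbf{The labels.} Put
\[
\epsilon=\frac1{2K},\qquad h_j=\frac\epsilon{\sqrt{L_j}},\qquad
p_j=\big\lfloor\sqrt{L_jL_{j+1}}\big\rfloor\quad(j<k).
\]
In round $t$, the set $A_t$ is determined by the earlier labels. Let $j(t)\in\{0,\ldots,k\}$ be the
least index $j$ such that no block of $\cB_t$ has its length in $[L_j,L_{j+1})$. It exists because
the $k+1$ bands are disjoint. Define
\[
N_j(t)=|\{u<t:j(u)=j\}|,\qquad
\sigma_j(t)=(-1)^{\lfloor N_j(t)/p_j\rfloor}\quad(j<k),\qquad\sigma_k(t)=1 .
\]
Let $e_0,\ldots,e_k$ be the standard basis of $\R^K$. The label is
$y_t=(\mu_t,\xi_t)\in\R^K\times\R^K$, padded with zeros, where
\[
\mu_t=h_{j(t)}\,\sigma_{j(t)}(t)\,e_{j(t)}
\]
and $\xi_t$ is supplied by Lemma~\ref{lem:orth}. Write $M_I:=\sum_{u\in I}\mu_u$.

\begin{lemma}[the waves stay hidden]\label{lem:hidden}
Every $I\in\cB_t$ satisfies $\|M_I\|^2\le2K\epsilon^2|I|$.
\end{lemma}
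\begin{proof}
We first claim that every interval $J\subseteq[1,t-1]$ with $|J|\notin[L_j,L_{j+1})$ satisfies
\begin{equation}\label{eq:out}
|M_J[j]|\le\epsilon\sqrt{|J|}.
\end{equation}
If $|J|<L_j$, then $|M_J[j]|\le h_j|J|\le\epsilon\sqrt{|J|}$. If $|J|\ge L_{j+1}$, then $j<k$. All
partial sums $\mu_1[j]+\cdots+\mu_u[j]$ lie in $[0,h_jp_j]$, so
$|M_J[j]|\le h_jp_j\le\epsilon\sqrt{L_{j+1}}\le\epsilon\sqrt{|J|}$. This proves \eqref{eq:out}.

Exactly one band contains $|I|$, say band $j$. Eq.~\eqref{eq:out} bounds the other $k$ coordinates of
$M_I$. If no $u\in I$ has $j(u)=j$, then $M_I[j]=0$. Otherwise let $u$ be the last such round. By
Lemma~\ref{lem:merge}, $I\cap[1,u]$ is the union of $\{u\}$ and at most $k$ blocks of $\cB_u$. These
blocks satisfy \eqref{eq:out} because $j(u)=j$. So does $\{u\}$, because $h_j\le\epsilon$. By
Cauchy--Schwarz, $|M_I[j]|\le\epsilon\sqrt{K|I|}$. Hence $\|M_I\|^2\le(k+K)\epsilon^2|I|$.
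\end{proof}

\begin{lemma}[orthogonal completion]\label{lem:orth}
The vectors $\xi_t$ can be chosen so that, in every round, $\|y_t\|=1$ and $y_t\perp Y_I$ for all
$I\in\cB_t$.
\end{lemma}
\begin{proof}
Suppose this has been done before round $t$. By Lemma~\ref{lem:merge},
$y_u\perp Y_{I\cap[1,u-1]}$ for all $I\in\cB_t$ and $u<t$. Taking $u\in I$ gives $\|Y_I\|^2=|I|$.
Taking $u$ in a later block shows that distinct block sums are orthogonal. So the vectors
$Y_I/\sqrt{|I|}$, $I\in\cB_t$, are orthonormal.

Let $P$ and $X$ be the matrices whose columns are the first $K$ and the next $K$ coordinates of these
vectors. Lemma~\ref{lem:hidden} gives $\|P\|_F^2\le2kK\epsilon^2\le\frac12$. Therefore
$X^\top X=\mathrm{Id}-P^\top P\succeq\frac12\mathrm{Id}$.

The required orthogonality is the linear system $X^\top\xi=-P^\top\mu_t$. It is solvable, and its
least norm solution $\xi^0$ satisfies $\|\xi^0\|\le\sqrt2\,\|P^\top\mu_t\|\le\|\mu_t\|\le\epsilon$.
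(If there are no blocks, $\xi^0=0$.) Thus $\|(\mu_t,\xi^0)\|<1$. Since $X$ has $k+1$ rows and at most
$k$ columns, $X^\top$ has a nonzero kernel. Adding a suitable vector of this kernel to $\xi^0$ makes
$\|y_t\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data-lb}]
By Lemma~\ref{lem:orth}, $\|y_t-x_t\|^2=1+\|x_t\|^2\ge1$ for every choice of weights. Pick $j$ such
that $N:=|\{t\le n:j(t)=j\}|\ge n/K$. For $0\le a\le h_jN/n$, consider the comparator
$w_t=a\,\sigma_j(t)\,(e_j,0)$. The regret against it is at least
\[
\sum_{t=1}^n\big(2\langle y_t,w_t\rangle-\|w_t\|^2\big)=2ah_jN-na^2\ge ah_jN .
\]
If $j=k$, the comparator is constant, and $a=h_kN/n$ gives
$R_n(0)\ge h_k^2N^2/n\ge n/(4K^4L_k)$.

If $j<k$, then $\sigma_j$ changes sign at most $N/p_j$ times, so $TV(w_{1:n})\le2aN/p_j$. Take
$a=\min\{h_jN/n,\,C_np_j/(2N)\}$. Since $p_j\ge\frac12\sqrt{L_jL_{j+1}}$,
\[
R_n(C_n)\ge\min\Big\{\frac{h_j^2N^2}n,\ \frac{C_nh_jp_j}2\Big\}
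\ge\min\Big\{\frac n{4K^4L_j},\ \frac{C_n\sqrt{L_{j+1}}}{8K}\Big\}.
\]
Finally, $8K\le4K^4$ because $K\ge2$.
\end{proof}

\section{Performance limits for scheduled pruning}\label{sec:sched}

The pruning schemes of \citet{hs07}, \citet{dgs15} and \citet{lh22} are all scheduled. For such
schemes a stronger lower bound holds, and it is not tied to running averages. Full proofs for this
section are in Appendix~\ref{app:sched}.

Call a learner a \emph{linear $k$-ensemble} if $x_t$ is a function of $y_{1:t-1}$ that lies in the
span of $k$ vectors $\sum_{s<t}a^i_{t,s}y_s$, $i\in[k]$, where the real numbers $a^i_{t,s}$ do not
depend on the labels. Every scheduled $k$-ensemble is of this form. So is any aggregate of $k$
sliding windows, exponential smoothers, or unprojected gradient descent learners with prescribed step
sizes. The aggregation weights may depend on the past in any way.

\begin{theorem}[Lower bound]\label{thm:sched-lb}
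Let $1=L_0\le L_1\le\cdots\le L_k\le n$ be integers. Consider either
\begin{enumerate}\itemsep0em
\item[(a)] a linear $k$-ensemble in dimension $d\ge16K^2$, with $c_k=2^{-13}K^{-5}$; or
\item[(b)] a scheduled $k$-ensemble in dimension $d=1$, with $c_k=2^{-11}11^{-k}K^{-1}$.
\end{enumerate}
Then $R_n(0)\ge c_kn/L_k$, or there is an index $j\in\{0,\ldots,k-1\}$ such that
\[
R_n(C_n)\ge c_k\min\Big\{\frac n{L_j},\ C_n\frac{L_{j+1}}{\sqrt{L_j}}\Big\}
\qquad\text{for all }C_n\ge L_j^{-1/2}.
\]
\end{theorem}

We prove the matching upper bound for general losses, under the following assumptions.
\begin{enumerate}\itemsep0em
\item[A-1] The sets $\cW\subseteq\cD$ are convex, and $\cD$ contains every point within Euclidean
distance $\delta>0$ of $\cW$.
\item[A-2] Each $f_t$ is $G$-Lipschitz on $\cW$, and is $\beta$-smooth and $\alpha$-exp-concave on
$\cD$.
\item[A-3] The base learner predicts in $\cD$. On any run of at most $n$ rounds, its static regret
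against $\cD$ is at most $\rho_0$.
\end{enumerate}
These hold in the setting of Theorem~14 of \citet{bw21}, with $\cW$ their inner box, $\delta=G$, and
Online Newton Step as the base learner. They also hold for TV denoising with FTL, where $\cD$ is the
ball of radius $2$ and $(\delta,G,\beta,\alpha,\rho_0)=(1,4,2,\frac1{18},\rho)$.

\begin{theorem}[Upper bound]\label{thm:sched-ub}
Let $1=L_0\le L_1\le\cdots\le L_k\le n$ be powers of two. Run $k$ base learners, restart the $i$th one
every $L_i$ rounds, and aggregate them by Fixed Share \citep{hw98} with learning rate $\alpha$ and
switching rate $1/n$. Put $\rho_1=\rho_0+\alpha^{-1}\log(ekn)$. Under A-1 to A-3, for every $j\in[k]$
and $C_n\ge0$,
\[
R_n(C_n)\le\rho_1\Big\lceil\frac n{L_j}\Big\rceil
+\Big(G+\beta\delta+\frac{k\rho_1}\delta\Big)\,C_n\sum_{i=1}^j\frac{L_i}{\sqrt{L_{i-1}}}.
\]
\end{theorem}

\begin{corollary}[Exact exponents]\label{cor:sched}
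Suppose that $d\ge16K^2$, or that $d=1$ and $k=O(\log\log n)$.
\begin{enumerate}\itemsep0em
\item[(i)] For known $C_n\in[1,n]$, the best regret of a scheduled $k$-ensemble is
$\tilde\Theta\big(C_n(n/C_n)^{\gamma_k}\big)$, where $\gamma_k=1/(3-2^{1-k})$.
\item[(ii)] The best price of adaptivity of a scheduled $k$-ensemble is
$\tilde\Theta(n^{2/(3k+2)})$.
\end{enumerate}
Both upper bounds hold in every dimension. They also hold, up to powers of $d$, in the exp-concave
setting of \citet{bw21}.
\end{corollary}

\begin{remark}[Known path length]
Since $\gamma_k-\frac13=\Theta(2^{-k})$, regret $\tilde O(n^{1/3})$ at $C_n=1$ is attainable by a
scheduled $k$-ensemble if and only if $k\ge\log_2\log n-\log_2\log\log n-O(1)$. This holds even in one
dimension.
\end{remark}

The ratio $L_{j+1}/\sqrt{L_j}$ has a simple explanation. Suppose no window has a length between $L_j$
and $L_{j+1}$. A jump of height $L_j^{-1/2}$ is no larger than the noise in the shorter windows, and it
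biases the longer windows for $L_{j+1}$ rounds. It therefore costs $L_{j+1}/L_j$, which is
$L_{j+1}/\sqrt{L_j}$ per unit of path length. For general linear base learners there are no window
lengths to count, and a rank argument (Lemma~\ref{lem:rank}) finds the neglected scale instead.

\section{Conclusion and further discussions}

We determined, up to logarithmic factors, the dynamic regret that is achievable with $k$ live base
learners. The adaptive guarantee of \citet{bw21} needs $\Theta(\log n/\log\log n)$ of them, whether or
not the pruning looks at the data. When the path length is known, one base learner suffices with
data-driven restarts, while a fixed schedule needs about $\log_2\log n$.

These are lower bounds for ensembles. They do not bound the time or memory of arbitrary algorithms.
Two cases are left open. First, Theorem~\ref{thm:data-lb} uses $2k+2$ dimensions, and we do not know
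the price of data-driven pruning when $d=1$. Second, its proof covers a randomized rule only if the
adversary sees $A_t$ before choosing $y_t$. Randomized data-driven restarts may do better against an
oblivious adversary.

\appendix

\section{Proofs for Section~\ref{sec:data}}\label{app:data}

In both appendices we abbreviate $C_n$ to $C$. For an interval $I=[a,b]$ we write
$V_I:=\sum_{t=a+1}^b\|w_t-w_{t-1}\|$. Over disjoint intervals these variations sum to at most
$TV(w_{1:n})$.

We use the standard update formula for a weighted variance. Let $v_1,\ldots,v_M$ be points with
weights $\ell_i>0$, and put $n_i=\ell_1+\cdots+\ell_i$. If $m_i$ is the weighted mean of
$v_1,\ldots,v_{i-1}$, then
\begin{equation}\label{eq:var}
\min_v\sum_{i=1}^M\ell_i\|v_i-v\|^2=\sum_{i=2}^M\frac{\ell_in_{i-1}}{n_i}\|v_i-m_i\|^2 .
\end{equation}
With unit weights, this shows that the static regret of FTL equals the sum over $i$ of its $i$th loss
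divided by $i$. That sum is at most $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:data-ub}]
Fix an epoch and let $V$ be the variation of the comparator in it. Let $I_1,\ldots,I_M$ be its
segments. Segment $i$ has length $\ell_i$, label mean $\bar y_i$, comparator mean $\bar w_i$ and
reference point $m_i$. Following \citet{bw21}, we split the regret on $I_i$ into
\begin{align*}
T_{1,i}&=\sum_{t\in I_i}\|y_t-x_t\|^2-\|y_t-\bar y_i\|^2\le\rho,\\
T_{2,i}&=\sum_{t\in I_i}\|y_t-\bar y_i\|^2-\|y_t-\bar w_i\|^2=-\ell_i\|\bar y_i-\bar w_i\|^2,\\
T_{3,i}&=\sum_{t\in I_i}\|y_t-\bar w_i\|^2-\|y_t-w_t\|^2 .
\end{align*}
In their analysis the negative term $T_{2,i}$ offsets $T_{3,i}$. Here it will pay for the restarts.

\emph{Bounding $T_{3,i}$.} Since $\sum_{t\in I_i}(w_t-\bar w_i)=0$,
\[
T_{3,i}=\sum_{t\in I_i}2\langle y_t-m_i,w_t-\bar w_i\rangle-\|w_t-\bar w_i\|^2 .
\]
By the restart rule, all partial sums of $y_t-m_i$ from the start of $I_i$ have norm at most
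$\lambda+2\le2\lambda$. Also $\|w_t-\bar w_i\|\le V_{I_i}$ on $I_i$. Summation by parts gives
$T_{3,i}\le2\cdot2\lambda\cdot2V_{I_i}$, so $\sum_iT_{3,i}\le8\lambda V$.

\emph{Counting the restarts.} Put $\Gamma=-\sum_iT_{2,i}$ and $n_i=\ell_1+\cdots+\ell_i$. Call $i$
\emph{regular} if $1<i<M$ and $\ell_i\le n_{i-1}$. Any other index with $1<i<M$ has $n_i>2n_{i-1}$, so
at most $2+\log_2L$ indices are not regular. Let $M'$ be the number of regular indices. A regular
segment was ended by the test, so $\ell_i\|\bar y_i-m_i\|\ge\lambda$. It also has
$n_{i-1}/n_i\ge\frac12$. By Cauchy--Schwarz, Eq.~\eqref{eq:var} and the triangle inequality,
\[
M'\lambda\le\sqrt L\,\Big(\sum_{i\text{ regular}}\ell_i\|\bar y_i-m_i\|^2\Big)^{1/2}
\le\sqrt{2L}\,\Big(\sum_{i=1}^M\ell_i\|\bar y_i-\bar w_1\|^2\Big)^{1/2}
\le\sqrt{2L}\,\big(\sqrt\Gamma+\sqrt L\,V\big).
\]
Since $\lambda=\sqrt{\rho L}$, this gives
$\rho M'\le\sqrt{2\rho\Gamma}+\sqrt2\,\lambda V\le\Gamma+\rho/2+2\lambda V$.

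The regret in the epoch is therefore at most
$\rho M-\Gamma+8\lambda V\le\rho(3+\log_2L)+10\lambda V$. Summing over the $\lceil n/L\rceil$ epochs
proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Since $x_1=0$, a constant sequence of unit labels shows that $R_n(C)\ge1$. Put $F=4K^4R_n$. Call a
pair $(L,L')$ \emph{forced} if $F(C)\ge\min\{n/L,C\sqrt{L'}\}$ for all $C>0$. Starting from $L_0=1$,
let $L_{j+1}$ be the first of $L_j,2L_j,4L_j,\ldots$ for which $(L_j,L_{j+1})$ is not forced. Stop at
index $J$ if there is no such value or if $J=k$. In both cases
\[
F(C)\ge n/L_J\qquad\text{for all }C>0 .
\]
In the first case this follows by letting $L'\to\infty$. In the second it follows from
Theorem~\ref{thm:data-lb}, whose other alternatives are excluded by construction. Set $L_j=L_J$ for
$j>J$.

Fix $0<C\le n$ and put $U_j=n/L_j+C\sqrt{L_j}$. Let $j$ be the largest index at most $J$ with
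$C\sqrt{L_j}\le n/L_j$; the index $0$ qualifies. Then $n/L_j\ge U_j/2$, which finishes the proof if
$j=J$. If $j<J$, then $C\sqrt{L_{j+1}}>n/L_{j+1}$. Hence $L_{j+1}>L_j$, and the pair
$(L_j,L_{j+1}/2)$ is forced. It follows that
$F(C)\ge\min\{U_j/2,\,U_{j+1}/(2\sqrt2)\}\ge\frac13\min_iU_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $r=n^{3/(3k+1)}$, so that $n/r^k=r^{1/3}=n^{1/(3k+1)}$.

\emph{Lower bound.} Apply Theorem~\ref{thm:data-lb} with $L_j=r^j$. In the first alternative,
$R_n(0)\ge r^{1/3}/(4K^4)$ while $R_n^*(0)=1$. In the second, take $C=n/(L_j\sqrt{L_{j+1}})\le n$.
Then $R_n(C)\ge n/(4K^4L_j)$, while $n^{1/3}C^{2/3}=n/(L_jr^{1/3})\ge1$. In both cases the price is at
least $r^{1/3}/(4K^4)$.

\emph{Upper bound.} Use \eqref{eq:mix} with $L_j=\lceil r^j\rceil$. For $0\le C\le n$ put
\begin{equation}\label{eq:ell}
\ell=\min\{n,(n/C)^{2/3}\}\in[1,n],\qquad\text{so that}\qquad R_n^*(C)=n/\ell,\quad C\le n\ell^{-3/2}.
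\end{equation}
Let $j\ge0$ be the least index with $r^j\ge\ell r^{-1/3}$. Then $j\le k$ and $r^j\le\ell r^{2/3}$. So
both $n/r^j$ and $Cr^{j/2}$ are at most $r^{1/3}n/\ell$.

Finally, $n^{1/(3k+1)}$ is polylogarithmic exactly when $k=\Omega(\log n/\log\log n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:sched}}\label{app:sched}

\subsection{Lower bounds}

Put $L_{k+1}:=n$ in this subsection. Both constructions use random labels in which $y_t-w_t$ has mean
zero and is independent of $(x_t,w_t)$. The comparator always satisfies $TV(w_{1:n})\le C$. Expanding
the squares gives
\begin{equation}\label{eq:risk}
R_n(C)\ge\sum_{t=1}^n\E\|x_t-w_t\|^2 .
\end{equation}

Consider a linear $k$-ensemble. Let $S_t\subseteq\R^{t-1}$ be the span of its $k$ coefficient vectors
in round $t$. Then $x_t=\sum_{s<t}a_sy_s$ for some $a\in S_t$, which may depend on the labels. For
$i=0,\ldots,k$, let $\cP_i$ be the partition of $[n]$ into consecutive bins of length $L_{i+1}$, the
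last possibly shorter. Let $B_i(t)$ be the bin of $\cP_i$ that contains $t$, and write
$a(B)=\sum_{s\in B,\,s<t}a_s$. Define
\[
q_j(t):=\min_{a\in S_t}\Big\{KL_j\|a\|^2+\sum_{i=j}^k\big(1-a(B_i(t))\big)^2\Big\},
\qquad j=0,\ldots,k .
\]

\begin{lemma}[some scale is neglected]\label{lem:rank}
For every $t$ we have $\sum_{j=0}^kq_j(t)\ge1/4$.
\end{lemma}
\begin{proof}
Let $a^j$ attain $q_j(t)$. Define $K\times K$ matrices by $Q_{ij}=a^j(B_i(t))$ and
$T_{ij}=\one\{i\ge j\}$. For $i<j$ we have $|B_i(t)|\le L_j$, so $Q_{ij}^2\le L_j\|a^j\|^2$. Hence
$\|Q-T\|_F^2\le\sum_jq_j(t)$. The $k+1$ vectors $a^j$ lie in a space of dimension at most $k$, so
$Qv=0$ for some unit vector $v$. The inverse of $T$ is a first difference matrix, whose operator norm
is at most $2$. Thus $\|Q-T\|_F\ge\|Tv\|\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched-lb}(a)]
By Lemma~\ref{lem:rank}, some $j\le k$ has $\sum_tq_j(t)\ge n/(4K)$. Let $N=|\cP_j|\le2n/L_{j+1}$. If
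$j=k$, put $m=N=1$ and $C=0$. Otherwise fix $C\ge L_j^{-1/2}$ and put
$m=\min\{N,\lfloor C\sqrt{L_j}\rfloor\}$. Let $W$ be the union of the $m$ bins of $\cP_j$ with the
largest sums of $q_j$. Then
\[
\sum_{t\in W}q_j(t)\ge\frac mN\cdot\frac n{4K}.
\]

\emph{The instance.} Let $\cF$ be the set of pairs $(i,B)$ with $i\ge j$, $B\in\cP_i$ and
$B\cap W\ne\emptyset$. A bin of $\cP_j$ meets at most two bins of each such $\cP_i$, so
$|\cF|\le2Km$. With independent uniform signs $\sigma_{i,B}$ and $\xi_t$, define
\[
h=\frac1{16K^2\sqrt{L_j}},\qquad
\omega_t=h\sum_{(i,B)\in\cF}\sigma_{i,B}\one\{t\in B\},\qquad
\eta_t=\omega_t+\frac{\xi_t}2 .
\]
Then $|\omega_t|\le\frac12$ and $|\eta_t|\le1$. Take $d_0=16K^2$ independent copies of the pair of
sequences $(\omega,\eta)$, divide them by $\sqrt{d_0}$, and use them as the first $d_0$ coordinates of
$(w,y)$. The other coordinates are zero. All $w_t$ and $y_t$ lie in the unit ball. If $j=k$, then $w$
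is constant. Otherwise
$TV(w_{1:n})\le\sqrt{d_0}\cdot2h\,|\cF|\le m/\sqrt{L_j}\le C$.

\emph{Fixed weights.} Fix $t\in W$. For $a\in S_t$, the variable
$\phi_a=\omega_t-\sum_{s<t}a_s\eta_s$ is a linear form in the signs. Each pair $(i,B_i(t))$ with
$i\ge j$ belongs to $\cF$, and $h^2KL_j\le\frac14$. Therefore
\[
\E\phi_a^2\ge\frac{\|a\|^2}4+h^2\sum_{i=j}^k\big(1-a(B_i(t))\big)^2\ge h^2q_j(t).
\]

\emph{Data-dependent weights.} The forms $\phi_a$ span a space of dimension $p\le K$. Let
$v=(v_1,\ldots,v_p)$ be an orthonormal basis of it in $L^2$. A linear form in independent signs with
variance $1$ has fourth moment at most $3$, so $\E\|v\|^4\le3K^2$. Let $\hat\Sigma$ be the average of
$vv^\top$ over the $d_0$ copies. Then $\E\|\hat\Sigma-\mathrm{Id}\|_F^2\le3K^2/d_0<\frac14$, and hence
$\E\lambda_{\min}(\hat\Sigma)\ge\frac12$. Whichever $a\in S_t$ the learner uses, $\|x_t-w_t\|^2$ is the
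average of $\phi_a^2$ over the copies. It is thus at least $\lambda_{\min}(\hat\Sigma)\,h^2q_j(t)$. By
\eqref{eq:risk},
\[
R_n(C)\ge\frac{h^2}2\sum_{t\in W}q_j(t)\ge2^{-11}K^{-5}\,\frac n{L_j}\cdot\frac mN .
\]
If $j=k$, then $m/N=1$. If $j<k$, then $m/N\ge\min\{1,\,C\sqrt{L_j}L_{j+1}/(4n)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched-lb}(b)]
The \emph{age} of $s\in A_t$ is $t-s<n$. For $j=0,\ldots,k$, let $T_j$ be the set of rounds in which no
age lies in $[L_j,L_{j+1})$. These sets are deterministic and cover $[n]$, so some $j$ has
$|T_j|\ge n/K$. For a set $W$ to be chosen and independent uniform signs $\xi_t$, put
\[
h=\frac1{4\sqrt{L_j}},\qquad w_t=h\,\one\{t\in W\},\qquad y_t=w_t+\frac{\xi_t}2 .
\]

\emph{Choosing $W$.} If $j=k$, take $W=[n]$ and $C=0$. Otherwise fix $C\ge L_j^{-1/2}$, and cut $[n]$
into bins of length $b=\lceil L_{j+1}/4\rceil$. Some residue class of bin indices modulo $4$ contains
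at least $n/(4K)$ rounds of $T_j$. This class has at most $2n/b$ bins. Let $W$ be the union of the
$m=\lceil C\sqrt{L_j}\rceil$ bins of the class that contain the most rounds of $T_j$, or of all its
bins if there are fewer. Then $TV(w_{1:n})\le2hm\le C$, and
\[
|W\cap T_j|\ge\frac n{4K}\min\Big\{1,\frac{mb}{2n}\Big\}
\ge\frac1{32K}\min\big\{n,\ C\sqrt{L_j}\,L_{j+1}\big\}.
\]
Moreover, if $t\in W$ and $g\ge L_{j+1}$, then at most $g/2$ of the $g$ rounds before $t$ lie in $W$.
Indeed, the bin of $t$ contributes at most $b-1\le g/4$ rounds. Earlier bins contribute at most $g/4$,
because each is followed by three bins outside $W$.

\emph{All base learners err on the same side.} Fix $t\in W\cap T_j$ and let
$Z_g=\xi_{t-g}+\cdots+\xi_{t-1}$. Since $\E Z_g^4\le3g^2$, the Paley--Zygmund inequality and symmetry
give $\Pr(Z_g\le-\sqrt g/2)\ge3/32>1/11$. These events are decreasing in the signs. Decreasing events
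under a product measure are positively correlated \citep{harris60}. So with probability at least
$11^{-k}$ they hold for all live ages $g\ge1$ at once. In that case:
\begin{itemize}\itemsep0em
\item a base learner of age $0$ predicts $0$;
\item one of age $1\le g<L_j$ predicts at most $h-1/(4\sqrt g)\le0$;
\item one of age $g\ge L_{j+1}$, which is possible only if $j<k$, predicts at most $h/2$.
\end{itemize}
Hence $x_t\le h/2$ while $w_t=h$. This gives $\E(x_t-w_t)^2\ge11^{-k}/(64L_j)$. Summing over
$W\cap T_j$ and using \eqref{eq:risk} completes the proof.
\end{proof}

\subsection{Upper bound and exponents}

\begin{proof}[Proof of Theorem~\ref{thm:sched-ub}]
Call the runs of the $i$th base learner the \emph{bins of level $i$}. Bins of different levels are
nested. For $\alpha$-exp-concave losses, Fixed Share has regret at most $\alpha^{-1}M\log(ekn)$ against
any sequence of its $k$ experts with at most $M-1$ switches \citep{hw98}. Suppose $[n]$ is partitioned
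into $M$ bins of any levels, and $v_1,\ldots,v_n\in\cD$ is constant on each of them. Then A-3 gives
\begin{equation}\label{eq:fs}
\sum_{t=1}^nf_t(x_t)-f_t(v_t)\le\rho_1M .
\end{equation}
Fix the losses and the comparator. We apply \eqref{eq:fs} to a random sequence $v$.

\emph{The random comparator.} Let $\bar w^i$ be the sequence obtained by averaging $w$ over each bin of
level $i$. For $2\le i\le j$ and a bin $I$ of level $i$, put
\[
\Delta_I=(\bar w^{i-1}-\bar w^i)\one_I,\qquad
\epsilon_i=\frac\delta{k\sqrt{L_{i-1}}},\qquad
p_I=\min\{1,V_I/\epsilon_i\}.
\]
Every entry of $\Delta_I$ has norm at most $V_I$. The sequences $\Delta_I$ are mutually orthogonal,
since they are differences of nested averages. Draw a single $U$ uniformly from $(0,1)$, call $I$
\emph{open} if $U<p_I$, and set
\[
v=\bar w^j+\sum_{I\text{ open}}\Delta_I/p_I .
\]
Since $\Delta_I=0$ when $p_I=0$,
\[
v-\bar w^1=\sum_{I:\,0<p_I<1}\Big(\frac{\one\{I\text{ open}\}}{p_I}-1\Big)\Delta_I .
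\]
In particular $\E v=\bar w^1$. In any round, level $i$ contributes a vector of norm at most
$V_I/p_I=\epsilon_i\le\delta/k$ to this sum, so $v_t\in\cD$ by A-1. By orthogonality,
\[
\E\sum_{t=1}^n\|v_t-\bar w^1_t\|^2\le\sum_{I:\,0<p_I<1}\frac{|I|\,V_I^2}{p_I}
\le C\sum_{i=2}^jL_i\epsilon_i .
\]

\emph{The number of pieces.} The numbers $\epsilon_i$ are non-increasing in $i$, and $V_I$ grows with
$I$. So the parent of an open bin of level less than $j$ is open. Start from the bins of level $j$, and
repeatedly replace each open bin by its children. The sequence $v$ is constant on each bin of the
resulting partition, and the number $M$ of these bins satisfies
\[
\E M\le\Big\lceil\frac n{L_j}\Big\rceil+\sum_{i=2}^j\frac{L_i}{L_{i-1}}\cdot\frac C{\epsilon_i}.
\]

\emph{Conclusion.} Smoothness and $\E v_t=\bar w_t^1$ give
$\E f_t(v_t)\le f_t(\bar w_t^1)+\frac\beta2\E\|v_t-\bar w_t^1\|^2$. The Lipschitz property gives
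$\sum_tf_t(\bar w_t^1)-f_t(w_t)\le GL_1C$. Adding these to the expectation of \eqref{eq:fs} bounds the
regret by
\[
\rho_1\Big\lceil\frac n{L_j}\Big\rceil+GL_1C
+\Big(\frac{k\rho_1}\delta+\frac{\beta\delta}{2k}\Big)C\sum_{i=2}^j\frac{L_i}{\sqrt{L_{i-1}}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
Under either hypothesis, $1/c_k$ is polylogarithmic in $n$. All lengths below are rounded down to
powers of two, which changes the bounds by constant factors.

(i) Put $\theta=(n/C)^{\gamma_k}$ and $L_i=\theta^{2-2^{1-i}}$ for $i=0,\ldots,k$. Then
$L_{i+1}/\sqrt{L_i}\asymp\theta$ for all $i<k$, and $n/L_i\ge n/L_k\asymp C\theta$. Since
$C\ge1\ge L_j^{-1/2}$, every alternative of Theorem~\ref{thm:sched-lb} gives
$R_n(C)=\Omega(c_kC\theta)$. Theorem~\ref{thm:sched-ub} with $j=k$ gives $\tilde O(C\theta)$.

(ii) Put $r=n^{3/(3k+2)}$ and $L_i=r^i$, so that $n/r^k=r^{2/3}=n^{2/(3k+2)}$. The first alternative of
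Theorem~\ref{thm:sched-lb} gives price $\Omega(c_kr^{2/3})$ at $C=0$. In the second, take
$C=n/(L_{j+1}\sqrt{L_j})\in[L_j^{-1/2},n]$. Then $R_n(C)\ge c_kn/L_j$, while
$R_n^*(C)=n/(L_{j+1}^{2/3}L_j^{1/3})$. The price is again $\Omega(c_kr^{2/3})$.

For the upper bound, take $\ell$ from \eqref{eq:ell} and let $j\ge0$ be the least index with
$r^j\ge\ell r^{-2/3}$. Then $j\le k$ and $n/r^j\le r^{2/3}n/\ell$. If $j=0$, the trivial bound $O(n)$
suffices. If $j\ge1$, then $r^j\le\ell r^{1/3}$. So for every $i\le j$,
\[
C\,L_i/\sqrt{L_{i-1}}=O\big(Cr^{(j+1)/2}\big)=O\big(r^{2/3}n/\ell\big),
\]
and Theorem~\ref{thm:sched-ub} gives $R_n(C)=\tilde O(r^{2/3}R_n^*(C))$.

The upper bounds used only Theorem~\ref{thm:sched-ub} and the fact that the regret in one round is
bounded. Both hold in the exp-concave setting of \citet{bw21}, with constants polynomial in $d$.
\end{proof}

\end{document}
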